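\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}

\newcommand{\CC}{{\mathbb C}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\FF}{{\mathbb F}}
\newcommand{\Aff}{{\mathbb A}}
\newcommand{\cX}{{\mathcal X}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cJ}{{\mathcal J}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\bv}{{\mathbf v}}
\newcommand{\bl}{{\boldsymbol\lambda}}

\title[Sums of Character Gabor Systems]{Sums of Character Gabor Systems without Frequency Separation}
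\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The flat restricted isometry property for the Gabor system of a character modulo $p$ leads to a three dimensional sum whose Weil bound is $p^{3/2}$. Lin improved this bound for frequencies that are $p^{1/2+\delta}$ apart, by estimating a product of two Dirichlet kernels. We find the exact order of that majorant, and then show that the character sum is smaller by a power of $p$, with no separation hypothesis. For each non-principal character, including the Legendre symbol, this holds for all but $O(p^\epsilon)$ frequency differences. For all but $O(p^{1/2+\epsilon})$ characters it holds for every nonzero difference. We also prove that, for almost every character, the full Gabor system is a restricted isometry beyond the square-root bottleneck on all supports made of runs of length $p^\epsilon$.
\end{abstract}

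\maketitle

\section{Introduction and Motivation}

Let $p$ be an odd prime, let $\chi$ be a non-principal character modulo $p$ with $\chi(0)=0$, and write $e(x)=e^{2\pi i x}$ and $e_p(x)=e(x/p)$. For $n\in\FF_p^\times$ and $M_1,M_2\subset\FF_p$, our subject is the sum
\begin{equation}\label{T}
T_\chi(M_1,M_2;n)=\sum_{k\in\FF_p}\sum_{m_1\in M_1}\sum_{m_2\in M_2}\chi(k+m_1-m_2)\bar\chi(k)\,e_p(kn)\,e_p(-m_2n).
\end{equation}
The basic case is that of two intervals, that is, sets of consecutive residues, with $|M_1|\le|M_2|\le\sqrt p$. Weil's estimate then gives $|T_\chi|\le2p^{3/2}$, and the problem is to save a power of $p$.

The problem was posed by Lin \cite{Lin}.\footnote{The sum is written in \cite{Lin} without the complex conjugate. This makes no difference for the Legendre symbol, which is the window used there. For complex $\chi$, the inner products of the Gabor system give \eqref{T}.} After a Fourier expansion and the triangle inequality, $|T_\chi|$ is at most
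\begin{equation}\label{D}
D(M_1,M_2;n)=\sum_{s\ne0,-n}\left|\frac{\sin(\pi|M_1|s/p)}{\sin(\pi s/p)}\right|\left|\frac{\sin(\pi|M_2|(s+n)/p)}{\sin(\pi(s+n)/p)}\right|.
\end{equation}
Let $|n|$ denote the distance from $n$ to $p\ZZ$, and suppose that
\begin{equation}\label{range}
|n|\asymp p^{1/2+\delta},\qquad |M_1|\asymp p^{1/2-\sigma},\qquad |M_1|\le|M_2|\le\sqrt p .
\end{equation}
The main theorem of \cite{Lin} states that $D\ll p^{3/2-(\sigma+\delta)/2}$ if $0\le\sigma<\delta<1/2$ and both $|M_1|$ and $|M_2|/|M_1|$ are even integers.

We show that the true order of $D$ in this range is $p^{3/2-\delta}\log p$. Any further progress must therefore use the oscillation of $\chi$, which \eqref{D} discards. Our main result uses this oscillation to gain another power of $p$. It also covers $|n|\le\sqrt p$, where \cite{Lin} gives no saving.

\subsection{Gabor Systems and the Flat Restricted Isometry Property}

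The Gabor system of $\chi$ consists of the $p^2$ vectors
\[
u_{l,j}[k]=p^{-1/2}\chi(k-l)e_p(-kj),\qquad (l,j)\in\FF_p^2,
\]
in $\CC^p$. A system $\{u_z\}$ has the restricted isometry property (RIP) of order $S$ with constant $\kappa$ if
\begin{equation}\label{RIP}
(1-\kappa)\|c\|_2^2\le\Big\|\sum_{z\in\Omega}c_zu_z\Big\|_2^2\le(1+\kappa)\|c\|_2^2\qquad(c\in\CC^\Omega)
\end{equation}
whenever $|\Omega|\le S$. Bounds for individual inner products give \eqref{RIP} only for $S\ll\sqrt p$. This limitation is known as the square-root bottleneck. Bourgain, Dilworth, Ford, Konyagin and Kutzarova \cite{BDFKK} passed it for a system of chirps by means of the flat RIP, which asks that
\begin{equation}\label{flat}
\Big|\Big\langle\sum_{z\in\Omega}u_z,\sum_{z'\in\Omega'}u_{z'}\Big\rangle\Big|\le\kappa\sqrt{|\Omega||\Omega'|}
\end{equation}
for disjoint sets of size at most $S$. In our system, two frequencies at distance $n$ contribute to the inner product in \eqref{flat} a sum of the form \eqref{T}, divided by $p$.

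K\"ummerle and Mixon \cite{KM} recently constructed explicit matrices with $m$ rows and RIP of order $m^{2/3-o(1)}$. Gabor systems whose window has independent random entries have RIP of nearly linear order \cite{KMR}. For block-sparse vectors one can argue through block coherence \cite{EKB}, and frames designed to minimize it are given in \cite{CTX}. None of these results applies to the window $\chi$.

\subsection{Short Character Sums}

Estimating \eqref{T} amounts to estimating a sum of length about $\sqrt p$ of $\chi(s+n)\bar\chi(s)$, or of its Fourier transform, against an arbitrary additive character. Completion and the sliding-sum method \cite{FKMRRS} require the length to exceed $\sqrt p$ by an unbounded factor. For a single sum with an inhomogeneous polynomial argument, shorter lengths are an open problem; see \cite{Chu}. For double sums $\sum\chi(a+b)$ over arbitrary sets, Cochrane \cite{Coc} has shown that the trivial bound is not attained once both sets have size $Cp^{2/5}$, but this is not a power saving.

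More is known on average, through the shift by products of Vinogradov and Karatsuba, as developed in \cite{FI,KMS}. The work closest to ours is that of Fouvry, Kowalski, Michel and Sawin \cite{FKMS}. Let $K$ be a fixed trace function with irreducible non-solvable monodromy. Their Theorem 1.3(1) implies that $\sum_{\sqrt p\le h<2\sqrt p}K(nh)$ has a power saving for all but $O(p^\epsilon)$ values of $n$.

We follow the same strategy, with two additions. First, we count large values over all positions of the interval, with a supremum over additive twists. This rests on an operator bound, Lemma \ref{average}. Second, we treat $\chi$ as a third variable in the complete sums and prove square-root cancellation in all three variables. The resulting gain of $p^{1/2}$ removes every exceptional $n$ for most characters, and it lets us treat the full Gabor system.

\subsection{Families of Complete Sums}

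Besides the estimates of Weil \cite{Weil} and Deligne \cite{Del} and the results on Fourier transforms in \cite{Katz}, we use one general fact about complete sums in families. Here $q$ runs over the powers of $p$, and $\mathrm N$ is the norm from $\FF_q$ to $\FF_p$.

\begin{definition}
A collection of functions $\Sigma_q:\FF_q^R\to\CC$ is \emph{$C$-algebraic} if it is a sum of at most $C$ collections of the form
\[
\bv\longmapsto\pm q^{b}\sum_{y\in Y(\FF_q),\ \pi(y)=\bv}\phi(\mathrm Ng(y)).
\]
Here $b\in\ZZ$, and $\phi$ is a possibly principal character of $\FF_p^\times$. The quasi-affine variety $Y$ and the morphisms $\pi:Y\to\Aff^R$ and $g:Y\to\mathbb G_m$ are described by at most $C$ polynomials over $\FF_p$ of degree at most $C$ in at most $C$ variables.
\end{definition}

\begin{theorem}[\cite{Del,QST}]\label{qst}
Let $(\Sigma_q)$ be $C$-algebraic. Then $\Aff^R$ has a partition into $O_{C,R}(1)$ smooth irreducible locally closed subvarieties $Z$ over $\FF_p$, of degree $O_{C,R}(1)$, with the following property. For each $Z$ there are pairwise non-isomorphic irreducible lisse $\ell$-adic sheaves $\cF_j$ on $Z$, each pure of integer weight, and nonzero integers $n_j$, such that $\sum_j|n_j|\operatorname{rank}\cF_j\ll_{C,R}1$ and
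\[
\Sigma_q(\bv)=\sum_jn_j\operatorname{tr}(\mathrm{Frob}_{q,\bv}\mid\cF_j)\qquad\text{for all $q$ and all }\bv\in Z(\FF_q).
\]
\end{theorem}

Indeed, $\Sigma_q$ is the trace function of a direct sum of shifted Tate twists of the complexes $R\pi_!g^*\cL_\phi$. This sum is mixed of integer weights by \cite[Th\'eor\`eme 3.3.1]{Del}. By \cite[\S\S6--7]{QST} it has bounded complexity, so its stalks have bounded dimension and it is lisse on the strata of a stratification of bounded degree. One then takes Jordan--H\"older constituents on each stratum.

\section{Main Results}

We begin with the sharp form of Lin's theorem. It needs no parity conditions.

\begin{theorem}\label{sharp}
Let $0\le\sigma<\delta<1/2$ and assume \eqref{range}. Then, for large $p$,
\[
D(M_1,M_2;n)\asymp p^{3/2-\delta}\log p .
\]
\end{theorem}

In all the remaining statements we fix
\[
0<\epsilon<1/2,\qquad \eta=\epsilon^2/25 .
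\]
The prime $p$ is large in terms of $\epsilon$, implied constants depend only on $\epsilon$, and $\chi$ is non-principal.

\begin{theorem}\label{main}
For every $\chi$, every $n\in\FF_p^\times$ and all intervals with $|M_1|\le|M_2|\le\sqrt p$,
\begin{equation}\label{always}
|T_\chi(M_1,M_2;n)|\le2\sqrt p\,|M_2|\min\Big(|M_1|,\frac p{|n|}\Big).
\end{equation}
Call $(\chi,n)$ exceptional unless
\begin{equation}\label{saving}
|T_\chi(M_1,M_2;n)|\le p^{1-\eta}\min\Big(|M_1|,\frac p{|n|}\Big)
\end{equation}
holds for all such intervals simultaneously. Then:
\begin{itemize}
\item[(a)] for each $\chi$, there are $O(p^\epsilon)$ exceptional values of $n$;
\item[(b)] the total number of exceptional pairs $(\chi,n)$ is $O(p^{1/2+\epsilon})$.
\end{itemize}
\end{theorem}

Under \eqref{range}, the bound \eqref{saving} reads $T_\chi\ll p^{3/2-\max(\sigma,\delta)-\eta}$, with no relation imposed between $\sigma$ and $\delta$. In Lin's range this is smaller than $D$ by a power of $p$. Part (b) gives the following at once.

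\begin{corollary}\label{alln}
For all but $O(p^{1/2+\epsilon})$ characters $\chi$, we have $|T_\chi(M_1,M_2;n)|\le p^{3/2-\eta}$ for every $n\ne0$ and all intervals with $|M_1|\le|M_2|\le\sqrt p$.
\end{corollary}

The sets need not be consecutive. It suffices that they lie in intervals, and these may be much longer than $\sqrt p$.

\begin{theorem}\label{subsets}
Let $\sqrt p\le L\le p^{1-\epsilon}$. There is a set of $O(L^2p^{-1/2+\epsilon})$ pairs $(\chi,n)$, containing $O(L^2p^{-1+\epsilon})$ pairs for each $\chi$, such that every other pair with $n\neq0$ satisfies
\[
T_\chi(M_1,M_2;n)\ll p^{1-\eta}\sqrt{|M_1||M_2|}
\]
for arbitrary subsets $M_1,M_2$ of any two intervals of length at most $L$.
\end{theorem}

Thus $L=p^{1-\epsilon}$ is allowed for the Legendre symbol and almost all $n$. If $\epsilon\le1/4$, then $L=p^{3/4-\epsilon}$ is allowed for almost all $\chi$ and all $n\ne0$.

Our last theorem treats all the frequencies in \eqref{flat} together.

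\begin{definition}
A set $\Omega\subset\FF_p^2$ is \emph{$H$-consecutive} if it is a union of runs $I\times\{j\}$, where each $I$ is an interval with $|I|\ge H$.
\end{definition}

\begin{theorem}\label{gabor}
Let $H$ be an integer with $p^{3\epsilon}\le H\le\sqrt p$. In each of the two cases below, \eqref{RIP} and \eqref{flat} hold with $\kappa\ll p^{-\eta/2}$ for all disjoint $\Omega,\Omega'\subset\FF_p\times\cJ$ such that
\[
|\Omega|,|\Omega'|\le p^{1/2+\eta/2}
\]
and $\Omega$ is $H$-consecutive. No structure is required of $\Omega'$.
\begin{itemize}
\item[(a)] $\cJ=\FF_p$, and $\chi$ lies outside a set of $O(p^{1+2\epsilon}/H)=O(p^{1-\epsilon})$ characters.
\item[(b)] $\chi$ is arbitrary and $\cJ=\{t,2t,\dots,Jt\}$, where $J=\lfloor Hp^{1/2-3\epsilon}\rfloor$ and $t\in\FF_p^\times$ lies outside a set of $O(p^{1-\epsilon})$ residues depending on $\chi$.
\end{itemize}
\end{theorem}

\begin{remark}
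We do not prove that the Legendre symbol is one of the characters in Corollary \ref{alln} or Theorem \ref{gabor}(a). Nor do we prove \eqref{RIP} for supports with no structure. The value of $\eta$ has not been optimized.
\end{remark}

The proofs use the following two functions. Fractions inside $e_p$, $f_\chi$ and $K_\chi$ are taken in $\FF_p$.

\begin{definition}
Put
\[
f_\chi(t)=\chi(t+1)\bar\chi(t-1),\qquad K_\chi(y)=p^{-1/2}\sum_{t\in\FF_p}f_\chi(t)e_p(yt).
\]
For $F\in\{f,K\}$, $n\in\FF_p^\times$ and $a\in\FF_p$, define
\[
F^*_{\chi,H}(n,a)=\frac1H\,\sup_{\theta\in\RR}\,\max_{I\subset[-H,H]}\Big|\sum_{h\in I}F_\chi\big(n(a+h)\big)e(\theta h)\Big|,
\]
where $I$ runs over intervals of integers.
\end{definition}

Since $f_\chi(-t)=\overline{f_\chi(t)}$, the function $K_\chi$ is real. We have $K_\chi(0)=-p^{-1/2}$, and $|K_\chi|\le2$ by Weil's estimate. For the Legendre symbol $K_\chi$ is a normalized Kloosterman sum; compare \cite{BBW}.

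\begin{lemma}\label{kernel}
For $a,b\in\FF_p$ and $n\ne0$,
\[
\sum_k\chi(k+a)\bar\chi(k+b)e_p(kn)=\sqrt p\;e_p\Big(-\frac{n(a+b)}2\Big)K_\chi\Big(\frac{n(a-b)}2\Big).
\]
\end{lemma}

\begin{proof}
If $a\ne b$, substitute $k=\frac{a-b}2t-\frac{a+b}2$. If $a=b$, both sides equal $-e_p(-na)$.
\end{proof}

Replacing $k$ by $k+m_2$ in \eqref{T}, we obtain
\begin{equation}\label{TK}
T_\chi(M_1,M_2;n)=\sqrt p\sum_{a\in M_1}\sum_{b\in M_2}e_p\Big(-\frac{n(a+b)}2\Big)K_\chi\Big(\frac{n(a-b)}2\Big).
\end{equation}

\section{Proof of Theorems \ref{main}, \ref{subsets} and \ref{gabor}}

We treat two families $\cX$ of characters in parallel, and attach a number $w$ to each:
\[
\begin{array}{ll}
w=2:&\cX\text{ consists of one non-principal character;}\\
w=3:&\cX\text{ consists of all non-principal characters.}
\end{array}
\]
All three theorems follow from the next proposition, which is proved in Section \ref{s:large}.

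\begin{proposition}\label{large}
Let $F\in\{f,K\}$, and let $H$ be an integer with $p^\epsilon\le H\le4\sqrt p$. Then
\[
\#\big\{(\chi,n,a)\in\cX\times\FF_p^\times\times\FF_p:\ F^*_{\chi,H}(n,a)\ge p^{-\eta}\big\}\ll\frac{p^{w/2+\epsilon}}H .
\]
\end{proposition}

\begin{corollary}\label{uniform}
With the same hypotheses, all but $O(p^{w/2+\epsilon}/H^2)$ pairs $(\chi,n)\in\cX\times\FF_p^\times$ satisfy
\[
\Big|\sum_{h\in I}F_\chi(nh)e(\theta h)\Big|\le Hp^{-\eta}
\]
for every $\theta\in\RR$ and every interval $I\subset\ZZ$ with $|I|\le H$.
\end{corollary}

\begin{proof}
An interval for which the bound fails lies in $[a-H,a+H]$ for at least $H$ consecutive integers $a$. Each of these gives a triple counted in Proposition \ref{large}.
\end{proof}

We shall also use a standard bound for Toeplitz matrices. Let $I,I'\subset\ZZ$ be finite, and let $W$ be a finitely supported function equal to $1$ on $I-I'$. The matrix $(g(a-b))_{a\in I,b\in I'}$ is a submatrix of convolution by $Wg$ on $\ell^2(\ZZ)$. Hence its operator norm satisfies
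\begin{equation}\label{toeplitz}
\big\|(g(a-b))_{a\in I,b\in I'}\big\|\le\sup_\theta\Big|\sum_hW(h)g(h)e(\theta h)\Big|.
\end{equation}

\subsection{Consecutive Sets}

\begin{proof}[Proof of Theorem \ref{main}]
Lift $M_1$ and $M_2$ to intervals $[a_0,a_1]$ and $[b_0,b_1]$ of integers. Put
\[
g(h)=K_\chi(nh/2)e_p(nh/2),\qquad\gamma(a)=\sum_{b=b_0}^{b_1}g(a-b),\qquad\zeta=e_p(-n).
\]
Let $Y$ be the maximum of $|\sum_{h\in I}g(h)|$ over intervals with $|I|\le|M_2|$. By \eqref{TK} we have $T_\chi=\sqrt p\sum_{a=a_0}^{a_1}\zeta^a\gamma(a)$, so $|T_\chi|\le\sqrt p\,|M_1|Y$. Summation by parts gives
\begin{multline*}
(1-\zeta)\sum_{a=a_0}^{a_1}\zeta^a\gamma(a)=\zeta^{a_0}\gamma(a_0)-\zeta^{a_1+1}\gamma(a_1)\\
+\sum_{a_0<a\le a_1}\zeta^ag(a-b_0)-\sum_{a_0<a\le a_1}\zeta^ag(a-1-b_1).
\end{multline*}
Each of the four terms on the right, as well as $Y$, is bounded by
\[
Y^*=\sup_\theta\max_{|I|\le|M_2|}\Big|\sum_{h\in I}K_\chi(nh/2)e(\theta h)\Big|.
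\]
Since $|1-\zeta|\ge4|n|/p$, we conclude that
\[
|T_\chi|\le\sqrt p\;Y^*\min(|M_1|,p/|n|).
\]
The bound $Y^*\le2|M_2|$ gives \eqref{always}. By Corollary \ref{uniform} with $F=K$ and $H=\lfloor\sqrt p\rfloor$, we have $Y^*\le p^{1/2-\eta}$ outside a set of $O(p^{w/2-1+\epsilon})$ pairs that does not depend on $M_1,M_2$. Taking $w=2$ gives (a), and taking $w=3$ gives (b).
\end{proof}

\subsection{Subsets of Long Intervals}

\begin{proof}[Proof of Theorem \ref{subsets}]
Put $H=\lceil p/L\rceil$, so that $p^\epsilon\le H\le2\sqrt p$. We exclude $(\chi,n)$ if the pair $(\chi,2/n)$ is an exception in Corollary \ref{uniform} for $F=f$. The cases $w=3$ and $w=2$ give the two stated counts.

Let $M_1,M_2$ lie in the integer intervals $I_1,I_2$ of length at most $L$, and choose $c\in I_1-I_2$. Fix a smooth compactly supported function $W$ equal to $1$ on $[-2,2]$. The phase in \eqref{TK} is a function of $a$ times a function of $b$. So by \eqref{toeplitz} it suffices to show that
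\[
Q(\theta)=\sum_{h\in\ZZ}W\Big(\frac{h-c}L\Big)K_\chi(nh/2)e(\theta h)\ll p^{1/2-\eta}
\]
uniformly in $\theta$. Write $\check W(y)=\int W(x)e(xy)\,dx$. Inserting the definition of $K_\chi$ and applying Poisson summation in $h$, we get
\[
Q(\theta)=\frac{L\,e(c\theta)}{\sqrt p}\sum_{s\in\ZZ}f_\chi(2s/n)\,e_p(cs)\,\check W\Big(L\theta+\frac{Ls}p\Big).
\]
Cut $\ZZ$ into intervals of length $H$. On each of them, the partial sums of $f_\chi(2s/n)e_p(cs)$ are at most $Hp^{-\eta}$ in modulus. Since $\check W$ is a Schwartz function and $1\le LH/p\le2$, the suprema and total variations of the last factor on these intervals add up to $O(1)$. Partial summation gives $Q(\theta)\ll LHp^{-1/2-\eta}\ll p^{1/2-\eta}$.
\end{proof}

\subsection{Unions of Runs}

\begin{proof}[Proof of Theorem \ref{gabor}]
Write $K^*=K^*_{\chi,4H}$ and $S=p^{1/2+\eta/2}$. Let $B$ be the number of pairs $(n,a)$ such that $n\ne0$, $2n\in\cJ-\cJ$ and $K^*(n,a)\ge p^{-\eta}$. We first check that
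\begin{equation}\label{fewbad}
B\le p^{1/2-\epsilon}
\end{equation}
outside exceptional sets of the stated sizes. In case (a), Proposition \ref{large} with $w=3$ gives $\sum_\chi B\ll p^{3/2+\epsilon}/H$. In case (b), a given $n\neq0$ satisfies $2n\in\cJ-\cJ$ for at most $2J$ values of $t$. So the proposition with $w=2$ gives $\sum_tB\ll Jp^{1+\epsilon}/H\le p^{3/2-2\epsilon}$. In both cases Markov's inequality proves the claim.

Assume \eqref{fewbad}. For $z=(l,j)$ and $z'=(l',j')$ in $\FF_p\times\cJ$, put
\[
\Gamma(z,z')=\frac4{\sqrt p}K^*\Big(\frac{j-j'}2,\,l-l'\Big)\quad\text{if }j\ne j',
\]
and $\Gamma(z,z')=0$ if $j=j'$. This kernel is symmetric, because $K^*(-n,-a)=K^*(n,a)$. For fixed $z$, distinct points $z'$ give distinct arguments of $K^*$. Since $K^*\le6$, every set $\Lambda\subset\FF_p\times\cJ$ with $|\Lambda|\le S$ satisfies
\begin{equation}\label{rows}
\sum_{z'\in\Lambda}\Gamma(z,z')\le\frac4{\sqrt p}\big(Sp^{-\eta}+6B\big)\ll p^{-\eta/2}.
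\end{equation}

At equal frequencies we have $\langle u_{l,j},u_{l',j}\rangle=\mathbf 1_{l=l'}-1/p$. The terms $-1/p$ contribute at most $S/p\le p^{-\eta/2}$ to $\kappa$, in both \eqref{RIP} and \eqref{flat}. It remains to treat the matrix $E$ defined by $E(z,z')=0$ for $j=j'$ and by
\begin{equation}\label{gram}
E(z,z')=\langle u_z,u_{z'}\rangle=p^{-1/2}e_p\Big(\frac{(j'-j)(l+l')}2\Big)K_\chi\Big(\frac{(j-j')(l-l')}2\Big)
\end{equation}
for $j\ne j'$. Here we used Lemma \ref{kernel}.

Every maximal run in $\Omega$ has length at least $H$, so we may partition $\Omega$ into runs $P$ with $H\le|P|<2H$. By \eqref{gram} and the definition of $K^*$, we have $|\sum_{z\in P}E(z,z')|\le H\Gamma(z_0,z')$ for every $z_0\in P$. Averaging over $z_0$ gives
\[
\Big|\sum_{z\in P}E(z,z')\Big|\le\sum_{z\in P}\Gamma(z,z').
\]
Now sum over $P$ and over $z'\in\Omega'$. By \eqref{rows} and the symmetry of $\Gamma$, the result is $O(p^{-\eta/2}\min(|\Omega|,|\Omega'|))$. This proves \eqref{flat}.

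For \eqref{RIP}, let $E_{P,P'}$ be the block of $E$ belonging to two runs $P=I\times\{j\}$ and $P'=I'\times\{j'\}$ of the partition. For any $l\in I$ and $l'\in I'$, the interval $I-I'$ lies within distance $4H$ of $l-l'$. The phase in \eqref{gram} does not affect the norm of the block. So \eqref{toeplitz} with $W=\mathbf 1_{I-I'}$ gives $\|E_{P,P'}\|\le H\Gamma(z,z')$ for all $z\in P$ and $z'\in P'$. Fixing $z\in P$, averaging over $z'\in P'$ and using \eqref{rows}, we obtain
\[
\sum_{P'}\|E_{P,P'}\|\le\sum_{z'\in\Omega}\Gamma(z,z')\ll p^{-\eta/2}.
\]
The matrix $E$ is Hermitian, so the norm of its restriction to $\Omega$ is at most the largest of these row sums. This proves \eqref{RIP}.
\end{proof}

\begin{remark}
A suitable $\chi$ in (a), or $t$ in (b), can be found deterministically in time $p^{O(1)}$. Compute every value of $K^*$ to within $p^{-\eta}$ by restricting $\theta$ to a grid of polynomial size. Then minimize the number of relevant pairs $(n,a)$ whose computed value is at least $2p^{-\eta}$. This number is at most $B$, and all other relevant pairs have $K^*\le3p^{-\eta}$. So \eqref{rows} holds with a different constant.
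\end{remark}

\section{Estimates of the Dirichlet Kernel Sum}

\begin{proof}[Proof of Theorem \ref{sharp}]
Every $s\in\FF_p$ satisfies $|s|\ge|n|/2$ or $|s+n|\ge|n|/2$. Since $|\sin(\pi s/p)|\ge2|s|/p$, one of the two factors in \eqref{D} is at most $p/|n|$. The sum of the other factor over $s$ is $O(p\log p)$. Hence $D\ll p^2|n|^{-1}\log p$.

For the lower bound, represent $n$ by an integer in $(-p/2,p/2)$. Let $X$ be a power of $2$ with $p/|M_1|\le X\le|n|/4$. Since $\delta>\sigma$, there are $\gg\log p$ such $X$.

Let $M\in\{|M_1|,|M_2|\}$ and $\phi\in\RR$. As $s$ runs over $(X,2X]$, the number $Ms/p+\phi$ stays in an interval of length $MX/p\ge1$. It therefore comes within $1/20$ of at most $3MX/p$ integers, and it is that close to a given integer for at most $p/(10M)+1$ values of $s$. The total number of such $s$ is at most $3X/10+3X/\sqrt p\le X/3$.

Thus both numerators in \eqref{D} are at least $\sin(\pi/20)$ in modulus for at least $X/3$ integers $s\in(X,2X]$. For these $s$, the denominators are $O(X/p)$ and $O(|n|/p)$. So each $X$ contributes $\gg p^2/|n|$, and $D\gg p^2|n|^{-1}\log p$. Finally, $p^2/|n|\asymp p^{3/2-\delta}$.
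\end{proof}

\section{Estimates of Large Values}\label{s:large}

We now prove Proposition \ref{large}. Set
\[
m=\lceil1/\epsilon\rceil+1,\qquad r=3m,\qquad V=\big\lceil p^{1/(2m-2)}\big\rceil,\qquad U=\lfloor H/V\rfloor .
\]
Since $m\le2/\epsilon$, we have
\begin{equation}\label{params}
V^{m-1}\ge p^{1/2},\qquad U\gg Hp^{-\epsilon/2},\qquad 2r\eta\le\tfrac{12}{25}\epsilon<\tfrac14 .
\end{equation}
We cover each interval by progressions with $V$ terms, and measure the sum over such a progression by
\[
\Phi_\chi(x,d)=\sup_\theta\Big|\frac1V\sum_{v=1}^VF_\chi(x+dv)e(\theta v)\Big|\qquad(x\in\FF_p,\ d\in\FF_p^\times).
\]
The following moment bounds are proved in Section \ref{s:complete}.

\begin{proposition}\label{moments}
For $F\in\{f,K\}$ we have:
\begin{itemize}
\item[(a)] $\sum_x\Phi_\chi(x,d)^{2r}\ll p^{1/2}$ for each $\chi$ and each $d\ne0$;
\item[(b)] $\sum_{\chi\in\cX}\sum_{d\ne0}\sum_x\Phi_\chi(x,d)^{2r}\ll p^{w/2}$.
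\end{itemize}
\end{proposition}

\subsection{An Averaging Operator}

Let $N=\lfloor p/(4H)\rfloor$, and consider the Fej\'er kernel
\[
\omega(h)=\frac1{pN}\Big|\sum_{s=0}^{N-1}e_p(sh)\Big|^2\qquad(h\in\FF_p).
\]
It is nonnegative, it has total mass $1$, and $\omega(h)\gg1/H$ for $|h|\le2H$. Its transform is $\hat\omega(\xi)=\sum_h\omega(h)e_p(h\xi)=\max(0,1-|\xi|/N)$. For a function $G$ on $\FF_p\times\FF_p^\times$, define
\[
AG(n,a)=\frac1U\sum_{u=1}^U\sum_{h\in\FF_p}\omega(h)\,G\big(n(a+h),nu\big).
\]

\begin{lemma}\label{average}
If $\sum_xG(x,d)=0$ for every $d$, then
\[
\sum_{n\ne0}\sum_a|AG(n,a)|^2\le\frac{p^{o(1)}}U\sum_{d\ne0}\sum_x|G(x,d)|^2 .
\]
\end{lemma}

\begin{proof}
Write $G(x,d)=\sum_{\xi\ne0}g(\xi,d)e_p(\xi x)$. Then
\[
AG(n,a)=\sum_{\xi\ne0}e_p(\xi na)\,\hat\omega(\xi n)\,\frac1U\sum_{u=1}^Ug(\xi,nu).
\]
Apply Parseval's identity in $a$ and the Cauchy--Schwarz inequality in $u$, and put $s=\xi n$. This gives
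\[
\sum_{n\neq0}\sum_a|AG(n,a)|^2\le\frac pU\sum_{\xi\ne0}\ \sum_{0<|s|<N}\ \sum_{u=1}^U|g(\xi,su/\xi)|^2 .
\]
The integers $su$ satisfy $0<|su|<NU\le p/4$, so two of them are congruent modulo $p$ only if they are equal. By the divisor bound, each residue $d$ equals $su/\xi$ for at most $p^{o(1)}$ pairs $(s,u)$. Parseval's identity in $x$ completes the proof.
\end{proof}

\subsection{From Intervals to Short Progressions}

\begin{proof}[Proof of Proposition \ref{large}]
Let $I\subset[-H,H]$ be an interval and let $1\le u\le U$. Since $UV\le H$,
\[
\sum_{h\in I}F_\chi(n(a+h))e(\theta h)=\sum_{|h|\le2H}\frac{e(\theta h)}V\sum_{\substack{1\le v\le V\\h+uv\in I}}F_\chi\big(n(a+h)+nuv\big)e(\theta uv).
\]
In the inner sum, $v$ runs over a subinterval of $[1,V]$. The Dirichlet kernel of this subinterval has $L^1$ norm $O(\log p)$, so the inner sum is $O(V\Phi_\chi(n(a+h),nu)\log p)$. Averaging over $u$, we obtain
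\[
F^*_{\chi,H}(n,a)\ll(\log p)\,A\Phi_\chi(n,a).
\]
Put $G_\chi=\Phi_\chi^r$. The operator $A$ averages against a probability measure. By Jensen's inequality, every triple counted in the proposition therefore satisfies
\begin{equation}\label{lower}
AG_\chi(n,a)\gg p^{-r\eta}(\log p)^{-r}.
\end{equation}

Let $G_\chi^0(x,d)=p^{-1}\sum_yG_\chi(y,d)$. By the Cauchy--Schwarz inequality and Proposition \ref{moments}(a), we have $G^0_\chi\ll p^{-1/4}$, and hence $AG^0_\chi\ll p^{-1/4}$. As $r\eta<1/8$, the bound \eqref{lower} remains true for $G_\chi-G^0_\chi$. This function satisfies the hypothesis of Lemma \ref{average}, and its $\ell^2$ norm is at most that of $G_\chi$. By Proposition \ref{moments}(b) and \eqref{params}, the number of triples is at most
\[
\frac{p^{2r\eta+o(1)}}U\sum_{\chi\in\cX}\sum_{d\ne0}\sum_x\Phi_\chi(x,d)^{2r}\ll\frac{p^{w/2+\epsilon/2+12\epsilon/25+o(1)}}H\ll\frac{p^{w/2+\epsilon}}H .\qedhere
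\]
\end{proof}

\section{Complete Sums}\label{s:complete}

It remains to prove Proposition \ref{moments}. We use the idea of Xu \cite{Xu}, developed in \cite{FKMS}, that moment bounds over all finite extensions force a family of complete sums to be small outside subvarieties of large codimension. For $F=K$ and $w=2$, the resulting bound for the complete sums is essentially \cite[Proposition 1.6]{FKMS}. The case $w=3$ is accessible because orthogonality turns the sum over $\chi$ into a point count.

Let $q=p^\nu$ and $\psi=e_p\circ\operatorname{Tr}_{\FF_q/\FF_p}$. For a non-principal character $\chi$ of $\FF_q^\times$, define $f_\chi$ on $\FF_q$ as before, and put $K_\chi(y)=q^{-1/2}\sum_tf_\chi(t)\psi(yt)$. If $\cX=\{\chi\}$, let $\cX_q=\{\chi\circ\mathrm N\}$. If $w=3$, let $\cX_q$ be the set of \emph{all} non-principal characters of $\FF_q^\times$. Put
\[
\cP_q=\cX_q\times\FF_q\times\FF_q^\times,\qquad F_\lambda(h)=F_\chi(x+dh)\quad\text{for }\lambda=(\chi,x,d)\in\cP_q .
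\]
In both cases $|\cP_q|\le q^w$.

\subsection{Estimates in One Variable}

\begin{lemma}\label{products}
For $s\ge1$ and $\bl=(\lambda_1,\dots,\lambda_{2s})\in\cP_q^{2s}$, let
\[
C(\bl)=\sum_{h\in\FF_q}\prod_{j=1}^sF_{\lambda_j}(h)\overline{F_{\lambda_{s+j}}(h)} .
\]
\begin{itemize}
\item[(a)] We have $C(\bl)\ll_s\sqrt q$ for all but $O_s(q^{ws})$ tuples $\bl$.
\item[(b)] The same bound holds if $\lambda_j=(\chi,x_j,1)$ for all $j$, and some index $i$ satisfies $x_i-x_j\notin\{0,2,-2\}$ for all $j\ne i$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{The case $F=f$.} We have $f_\lambda(h)=\chi(h-\alpha)\bar\chi(h-\beta)$, where $\alpha=-(x+1)/d$ and $\beta=-(x-1)/d$. The points $\alpha,\beta$ are distinct, and they determine $x$ and $d$. Regard $\lambda_j$ as an edge from $\alpha_j$ to $\beta_j$ with label $\chi_j$, and reverse its direction if $j>s$. We obtain a directed multigraph with $2s$ edges and no loops.

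Away from the vertices, the summand of $C(\bl)$ is $\prod_\gamma\phi_\gamma(h-\gamma)$. Here $\phi_\gamma$ is the product of the labels leaving the vertex $\gamma$, divided by the product of the labels entering it. Weil's estimate gives $C(\bl)\ll_s\sqrt q$ unless every $\phi_\gamma$ is principal. In particular the bound holds if some vertex has degree one, which proves (b).

Suppose now that every $\phi_\gamma$ is principal. All degrees are then at least two, so the graph has $v\le2s$ vertices and $c\le s$ components. There are $O_s(1)$ abstract graphs, and each can be placed in $\FF_q$ in at most $q^v$ ways. This proves (a) for $w=2$. For $w=3$ we must also count the labels. Those outside a spanning forest determine the rest, so there are at most $q^{2s-v+c}$ labelings. The number of tuples is thus $O_s(q^{2s+c})=O_s(q^{3s})$.

\emph{The case $F=K$.} The function $-\sqrt qK_\chi$ is the trace function of the Fourier transform $\cG_\chi$ of the Kummer sheaf $\cL_{\chi((t+1)/(t-1))}$. This Kummer sheaf is tamely ramified at $\pm1$ and unramified elsewhere, including at $\infty$. By the theory of the Fourier transform and Laumon's stationary phase \cite[\S\S7.3--7.5]{Katz}, the sheaf $\cG_\chi$ has the following properties:
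\begin{itemize}
\item on $\mathbb G_m$ it is lisse of rank $2$, geometrically irreducible and pure of weight $1$;
\item its local monodromy at $0$ is unipotent and nontrivial;
\item its local monodromy at $\infty$ is $(\cL_{\psi(y)}\otimes\cL_{\chi(y)})\oplus(\cL_{\psi(-y)}\otimes\cL_{\bar\chi(y)})$.
\end{itemize}
Its determinant is unramified on $\mathbb P^1$, hence geometrically trivial. Its geometric monodromy group is thus an irreducible subgroup of $\mathrm{SL}_2$ that contains a nontrivial unipotent element, so it equals $\mathrm{SL}_2$.

Let $\cG_\lambda$ be the pullback of $\cG_\chi$ by $h\mapsto x+dh$. Write $\lambda\sim\lambda'$ if, on a dense open set, $\cG_{\lambda'}$ is geometrically isomorphic to a rank one twist of $\cG_\lambda$. In that case $\operatorname{End}\cG_\lambda\cong\operatorname{End}\cG_{\lambda'}$. The only finite point at which $\operatorname{End}\cG_\lambda$ is ramified is $-x/d$. Its nontrivial constituents at $\infty$ are $\cL_{\psi(2dh)}\otimes\cL_{\chi^2(h)}$ and the inverse of this character. Hence $\lambda\sim\lambda'$ forces
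\[
(x',d')=\pm(x,d),\qquad\chi'^2=\chi^{\pm2},
\]
and every equivalence class has $O(1)$ elements.

Suppose that some $\lambda_i$ is not equivalent to $\lambda_j$ for any $j\ne i$. The sheaves are geometrically self-dual. By the Goursat--Kolchin--Ribet criterion \cite[Proposition 1.8.2]{Katz}, the geometric monodromy group of $\bigoplus_j\cG_{\lambda_j}$ contains a copy of $\mathrm{SL}_2$ that acts in the standard way on $\cG_{\lambda_i}$ and trivially on the other summands. So $\bigotimes_j\cG_{\lambda_j}$ has no geometric coinvariants. This tensor product has rank $4^s$, at most $2s+1$ singular points, and breaks at most $1$. By the Euler--Poincar\'e formula, its $H^1_c$ has dimension $O_s(1)$. Since $K_\chi$ is real, Deligne's theorem gives $C(\bl)\ll_s\sqrt q$.

This proves (b), because the singular point $-x_i$ differs from all the others. The remaining tuples meet at most $s$ equivalence classes, so there are $O_s(|\cP_q|^s)$ of them. This proves (a).
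\end{proof}

\subsection{Estimates in Two and Three Variables}

For $\bv\in\FF_q^{2r}$, put
\[
\Sigma_q(\bv)=\sum_{\lambda\in\cP_q}\prod_{i=1}^rF_\lambda(v_i)\overline{F_\lambda(v_{r+i})} .
\]

\begin{lemma}\label{algebraic}
The collection $(\Sigma_q)$ is $O_r(1)$-algebraic, and
\begin{equation}\label{highmoment}
\sum_{\bv\in\FF_q^{2r}}|\Sigma_q(\bv)|^{2m}\ll q^{2r+wm}.
\end{equation}
\end{lemma}

\begin{proof}
Put $\rho(t)=(t+1)/(t-1)$, and let $X_q(y)=\sum_{\chi\in\cX_q}\chi(y)$ for $y\in\FF_q^\times$. Then
\[
X_q(y)=\chi(\mathrm Ny)\quad(w=2),\qquad X_q(y)=(q-1)\mathbf 1_{y=1}-1\quad(w=3).
\]
For $F=f$ we have
\[
\Sigma_q(\bv)=\sum_{x,d}X_q\Big(\prod_{i=1}^r\frac{\rho(x+dv_i)}{\rho(x+dv_{r+i})}\Big),
\]
where $d\ne0$ and $x+dv_i\ne\pm1$ for all $i\le2r$. For $F=K$, we drop the conjugates, expand each factor and sum over $x$ and $d$. This gives
\[
\Sigma_q(\bv)=q^{1-r}\sum_{\substack{\mathbf t\in(\FF_q\setminus\{\pm1\})^{2r}\\t_1+\dots+t_{2r}=0}}\big(q\,\mathbf 1_{\bv\cdot\mathbf t=0}-1\big)\,X_q\Big(\prod_{i=1}^{2r}\rho(t_i)\Big).
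\]
Multiplying out, and absorbing each indicator function into the equations of the variety of summation, we obtain the first assertion.

For the second, expand the power and sum over each $v_i$ separately. By Lemma \ref{products}(a) with $s=m$,
\[
\sum_\bv|\Sigma_q(\bv)|^{2m}=\sum_{\bl\in\cP_q^{2m}}|C(\bl)|^{2r}\ll q^{wm}q^{2r}+q^{2wm}q^r .
\]
The first term dominates, since $r=3m\ge wm$.
\end{proof}

The next lemma applies Xu's principle; see \cite[Theorem 2.4]{FKMS} for a general version. We give the argument in full.

\begin{lemma}\label{strata}
The set $\FF_p^{2r}$ is covered by $O(1)$ locally closed subvarieties $Z\subset\Aff^{2r}$ of degree $O(1)$. For each $Z$ there is an integer $i\ge0$ such that
\[
\dim Z\le2r-im,\qquad\Sigma_p(\bv)\ll p^{(w+i)/2}\quad\text{for }\bv\in Z(\FF_p).
\]
\end{lemma}

\begin{proof}
Apply Theorem \ref{qst}, and let $Z$ be a stratum that has an $\FF_p$-point. Being smooth and irreducible, $Z$ is then geometrically irreducible. If no sheaf $\cF_j$ occurs on $Z$, take $i=0$. Otherwise let $\tau$ be the largest of the weights of the $\cF_j$. Then $\Sigma_p\ll p^{\tau/2}$ on $Z(\FF_p)$.

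Keep $p$ fixed and let $\nu\to\infty$. Suppose that $\cF_j$ and $\cF_k$ have weight $\tau$, and let $t_j,t_k$ be their trace functions over $\FF_q$. By the trace formula and Deligne's theorem,
\[
q^{-\dim Z-\tau}\sum_{\bv\in Z(\FF_q)}t_j(\bv)\overline{t_k(\bv)}=\operatorname{tr}(\mathrm{Frob}_p^\nu\mid W_{jk})+o(1).
\]
Here $W_{jk}$ is the space of geometric coinvariants of $\cF_j\otimes\cF_k^\vee$, and the eigenvalues of Frobenius on it have modulus $1$. The Ces\`aro mean in $\nu$ of the right side therefore tends to the multiplicity of the eigenvalue $1$. A tensor product of irreducible representations in characteristic zero is semisimple. So by Schur's lemma this multiplicity is $1$ if $j=k$, and $0$ otherwise.

The sheaves of lower weight contribute $o(1)$. Hence the Ces\`aro mean of
\[
q^{-\dim Z-\tau}\sum_{\bv\in Z(\FF_q)}|\Sigma_q(\bv)|^2
\]
tends to the sum of $n_j^2$ over the sheaves of weight $\tau$, which is at least $1$. By H\"older's inequality, $\sum_{\bv\in Z(\FF_q)}|\Sigma_q(\bv)|^{2m}\gg q^{\dim Z+\tau m}$ for infinitely many $\nu$. Comparing with \eqref{highmoment}, we find $\dim Z\le2r-(\tau-w)m$. Take $i=\max(0,\tau-w)$.
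\end{proof}

\subsection{Estimates of the Moments}

\begin{proof}[Proof of Proposition \ref{moments}]
For $\lambda=(\chi,x,d)\in\cP_p$, let $Q(\theta)=\sum_{v=1}^VF_\lambda(v)e(\theta v)$. The polynomial $Q^r$ has at most $rV$ frequencies. By the Cauchy--Schwarz inequality and Parseval's identity, $\sup|Q|^{2r}\le rV\int_0^1|Q|^{2r}$. In other words,
\begin{equation}\label{expand}
\Phi_\chi(x,d)^{2r}\le rV^{1-2r}\sum_{\bv\in\mathcal V}\prod_{i=1}^rF_\lambda(v_i)\overline{F_\lambda(v_{r+i})},
\end{equation}
where $\mathcal V$ is the set of $\bv\in\{1,\dots,V\}^{2r}$ with $v_1+\dots+v_r=v_{r+1}+\dots+v_{2r}$. Note that $|\mathcal V|\le V^{2r-1}$.

For (a), sum \eqref{expand} over $x$. The term of index $\bv$ becomes $C(\bl)$ with $\lambda_j=(\chi,dv_j,1)$. By Lemma \ref{products}(b) it is $O(\sqrt p)$, unless for every $i$ there is a $j\ne i$ with $d(v_i-v_j)\in\{0,\pm2\}$. In that case the graph of these relations has at most $r$ components, so there are $O(V^r)$ such $\bv$. By \eqref{params},
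\[
\sum_x\Phi_\chi(x,d)^{2r}\ll\sqrt p+pV^{1-r}\ll\sqrt p .
\]

For (b), sum \eqref{expand} over $\cP_p$. It then suffices to show that
\[
\sum_{\bv\in\mathcal V}|\Sigma_p(\bv)|\ll p^{w/2}V^{2r-1}.
\]
Split this sum according to Lemma \ref{strata}. The strata with $i=0$ contribute $O(p^{w/2}|\mathcal V|)$. A variety $Z$ of bounded degree contains $O(V^{\dim Z})$ points of the grid $\{1,\dots,V\}^{2r}$; see \cite[Lemma 1.7]{Xu} or \cite[Lemma 2.1]{FKMS}. Since $V^{m-1}\ge p^{1/2}$, a stratum with $i\ge1$ contributes
\[
\ll p^{(w+i)/2}V^{2r-im}\le p^{w/2}V^{2r-i}\le p^{w/2}V^{2r-1}.
\]
There are $O(1)$ strata, so the proof is complete.
\end{proof}

\end{document}
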